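# Randomized Approximation of Convex Hulls of Lexicographic Orderings and Base-n Expansions under Difference Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Given bounded integer variables that are written in base $n$ and linked by arbitrary difference constraints, this paper studies the convex hull of the set $S$ of their digit vectors. We give a randomized algorithm that maximizes any linear function over $S$ with an error of at most $\varepsilon$ times the integrality gap of the continuous relaxation, and a corresponding approximate separation algorithm for $\operatorname{conv}(S)$. Both run in time polynomial in the input length, $n$, and $1/\varepsilon$. For systems of lexicographic orderings, with any pattern of comparisons, the time is polynomial in the input length and $1/\varepsilon$ alone. Exact optimization is NP-hard. For integral objectives, however, it takes randomized time polynomial in the input length and the range of the objective over the box of digits. The main tool is an analogue, for networks with arc lengths, of the cut-covering lemma of Kratsch and Wahlström.

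**Keywords** convex hull, lexicographic ordering, base-$n$ expansion, dual network, approximation scheme

## 1 Introduction

Given a base $n\ge 2$, vectors $u^1,\dots,u^m\in\{0,\dots,n-1\}^p$, a set $\mathcal A$ of ordered pairs from $\{0,\dots,m\}$, and integers $\beta_{ik}$, this paper considers the set

$$S\equiv\left\{x=(x^1,\dots,x^m)\in\mathbb Z^{mp}:\ 0\le x^i\le u^i\ \ \forall i,\quad y_k-y_i\le\beta_{ik}\ \ \forall (i,k)\in\mathcal A\right\},\tag{1}$$

where $y_0\equiv0$ and $y_i\equiv\sum_{j=1}^p n^{p-j}x^i_j$. Thus $S$ consists of the base-$n$ expansions of the solutions to a system of difference constraints. Let $\bar S$ be the polytope obtained by dropping integrality from (1). Let $IP(c)$ and $LP(c)$ be the maxima of $c^Tx$ over $S$ and $\bar S$, respectively.

Our main result, Theorem 4, gives randomized algorithms for the following two tasks. For $\varepsilon\in(0,1]$, each runs in time polynomial in the input length, $n$, and $1/\varepsilon$.

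- Given $c$, find $x\in S$ with
$$c^Tx\ \ge\ IP(c)-\varepsilon\,\bigl(LP(c)-IP(c)\bigr).\tag{2}$$
- Given $\hat x$, either find an inequality that is valid for $S$ and violated by $\hat x$, or conclude that
$$\hat x\in(1-\varepsilon)\operatorname{conv}(S)+\varepsilon\bar S.\tag{3}$$

Applied to $-c$ with $c\ge0$, inequality (2) gives a $(1+\varepsilon)$-approximation for minimizing nonnegative digit costs. For integral $c$ we also compute $IP(c)$ exactly, in randomized time polynomial in the input length and $\sum_{i,j}|c^i_j|u^i_j$. In base 2, therefore, every integral objective with polynomially bounded coefficients can be optimized in randomized polynomial time. With unrestricted coefficients the problem is NP-hard (Theorem 5). These descriptions of the hull are algorithmic. We do not obtain a list of facets or a compact extended formulation.

We adopt two conventions and then make two remarks on (1). First, $S$ is nonempty, and all data are rational and encoded in binary. Second, unless stated otherwise, a randomized algorithm always obeys its time bound and is correct with probability at least $1/2$. Our optimization algorithms return only feasible points, so keeping the best of $t$ runs lowers the failure probability to $2^{-t}$.

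The first remark is that (1) contains every system of lexicographic orderings among bounded, nonnegative integer vectors. Indeed, $x^k\preceq x^i$ is equivalent to $y_k-y_i\le0$, and a comparison with a constant vector is a bound on $y_i$. For such a system we may take $n$ to be a power of two that exceeds all entries of the bounds and constants. When $n$ is a power of two, our running times depend on it only through the input length.

The second remark places (1) in a wider class. Let $V$ be a finite set of nodes. An arc $e$ has a tail $a(e)$, a head $b(e)$, and an integer length $\ell_e$. Its *excess* at $y\in\mathbb R^V$ is
$$\Delta_e(y)\equiv y_{b(e)}-y_{a(e)}-\ell_e .$$
Write $t^+\equiv\max\{t,0\}$. Given *hard* arcs $H$, *soft* arcs $E$ with weights $w_e>0$, and positive integer *moduli* $C_v$, consider

$$\min\Bigl\{\sum_{e\in E}w_e\,\Delta_e(y)^+:\ \Delta_e(y)\le0\ \ \forall e\in H,\quad y_v\in C_v\mathbb Z\ \ \forall v\in V\Bigr\}.\tag{4}$$

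We require that $(V,H)$ be strongly connected, so that all differences are bounded. We also require that the moduli belong to a given chain of integers that starts at 1 and in which each member divides the next. Let $\nu\ge2$ be an upper bound on the ratios of consecutive members. Theorem 3 gives a randomized $(1+\varepsilon)$-approximation for (4) in time polynomial in the input length, $\nu$, and $1/\varepsilon$.

To express $S$ by the constraints of (4), introduce the partial sums $y_{ij}\equiv\sum_{t\le j}n^{p-t}x^i_t$, with moduli $n^{p-j}$. Identify every $y_{i0}$, and also $y_{0p}$, with a single node $y_0$ of modulus $n^p$. The restrictions of (1) become

$$0\le y_{ij}-y_{i,j-1}\le n^{p-j}u^i_j,\qquad y_{kp}-y_{ip}\le\beta_{ik}.\tag{5}$$

These arcs are strongly connected. A translation by a multiple of $n^p$ restores $y_0=0$ in any solution, and the change of variables is then linear and invertible. We have $\nu=n$. If $n$ is a power of two, we may refine the chain to obtain $\nu=2$.

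The case $m=1$ of (1) is well understood. Adams, Belotti, and Shen [1] and Gupte [7] describe the hull for one lexicographic bound by a linear number of inequalities, extending the binary results of [11, 13]. Two-sided bounds are treated in [7, 13]. Kaibel and Loos [9] give a compact extended formulation for binary vectors that are ordered in a chain. For general $\mathcal A$, the minimum cut method of Hochbaum and Naor [8] applies to (5). Its running time is polynomial in the range $n^p$, and hence exponential in the number of digits.

Relative to (4), the case of two moduli amounts to the mixed-integer dual network problem of Conforti, Di Summa, Eisenbrand, and Wolsey [3]. Zambelli [17] recently solved that problem in strongly polynomial time. With an unbounded number of divisible moduli, polynomial algorithms are known for star-shaped systems. These include linear optimization over the mixing set [4, 18] and the computation of a least solution to its two-sided version [5]. Without divisibility, even feasibility is NP-hard [5]. We know of no earlier approximation scheme that permits both an arbitrary graph and an unbounded number of moduli.

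Our approach eliminates the digit positions one at a time, beginning with the least significant. The cost of the eliminated digits, as a function of the remaining variables, is stored in an auxiliary network. Moving to the next position multiplies the size of this network, which alone would lead to exponential growth. Theorem 1 shrinks it after every step, to a size that does not depend on the number of steps already taken. The plan of its proof comes from the cut-covering lemma of Kratsch and Wahlström [10, Theorem 3], where linear algebra identifies elements that can be made undeletable one at a time. The new difficulty is that our arcs have lengths, possibly exponentially large, and our terminals take integer values. We encode the lengths as exponents of power series, and show that a short initial segment of each series suffices.

## 2 Characterization of Network Value Functions

A *network* $\mathcal N=(V,H,E)$ is an instance of (4) with all weights and moduli equal to 1. Loops and parallel arcs are allowed. For $y\in\mathbb Z^V$, let $f(y)\equiv\sum_{e\in E}\Delta_e(y)^+$ if $y$ satisfies the hard arcs, and let $f(y)\equiv\infty$ otherwise. Given a nonempty set $T\subseteq V$ of *terminals*, the *value function* is
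$$F(z)\equiv\min\{f(y):y_T=z\},\qquad z\in\mathbb Z^T .$$
A vector attaining $F(z)$ is *optimal for $z$*. Let $\lambda(\mathcal N)$ be the least nonnegative integer that bounds all $|\ell_e|$, and all $|y_v-y_u|$ with $f(y)<\infty$.

Fix an integer $W\ge1$ and put $r\equiv|T|(W+1)$. Two functions $F$ and $G$ *agree up to $W$* if $\min\{F,W+1\}=\min\{G,W+1\}$. This relation is preserved by adding a nonnegative function and by minimizing over some of the arguments. Throughout this section, the given network is assumed to have $\min f\le W$.

We use two standard facts. First, minimizing $f$ with some values or differences fixed at integers is a linear program with a totally unimodular matrix. Second, $f$ is invariant under translation by multiples of the all-ones vector, and

$$f(y\vee y')+f(y\wedge y')\le f(y)+f(y'),\tag{6}$$

where $\vee$ and $\wedge$ denote the componentwise maximum and minimum. Define
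$$h(u,v)\equiv\max\{y_v-y_u:f(y)<\infty\},\qquad D(u,v)\equiv\max\{y_v-y_u:y\text{ minimizes }f\}.$$
The number $h(u,v)$ is the length of a shortest path of hard arcs from $u$ to $v$. Both maxima, and integer vectors attaining them, can be computed in polynomial time.

We begin with a proximity statement of a kind familiar for L-convex functions [15].

**Lemma 1** *(a) If $f(y)\le W$, then $y_v-y_u\le D(u,v)+W$ for all $u,v$.*

*(b) If $F(z)\le W$, then there is a vector $y$, optimal for $z$, such that each $v\in V$ has a terminal $s$ with $0\le y_v-z_s-D(s,v)\le W$.*

*Proof* For (a), let $u\neq v$, and let $\varphi(t)$ be the optimal value of the linear program for $f$ under the restriction $y_v-y_u=t$. The function $\varphi$ is convex and nonnegative, and it is integral or infinite at integers. With $D=D(u,v)$, we have $\varphi(D+1)\ge\varphi(D)+1$. Hence $\varphi(D+j)\ge j$ for all integers $j\ge1$, which proves (a).

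For (b), inequality (6) shows that the minimizers of $f$ are closed under $\vee$ and $\wedge$. Fix $s\in T$. For each $v$, choose a minimizer with $y_s=z_s$ and $y_v=z_s+D(s,v)$. The componentwise maximum of these vectors is the minimizer $(z_s+D(s,v))_{v\in V}$. Taking the minimum over $s$, we find that
$$y^*_v\equiv\min_{s\in T}\,(z_s+D(s,v))$$
defines a minimizer, with $y^*_T\le z$. Let $y'$ be optimal for $z$, and put $y=y'\vee y^*$. Then $y_T=z$. Since $f(y'\wedge y^*)\ge f(y^*)$, inequality (6) gives $f(y)\le f(y')$, so $y$ is optimal for $z$. For a terminal $s$ attaining $y^*_v$, the lower bound in (b) follows from $y\ge y^*$, and the upper bound follows from (a). $\square$

The next lemma changes the unit in which the terminals are measured. It splits each variable according to its possible residues, as is done for fractional parts in [3].

**Lemma 2** *Given an integer $N\ge2$, one can construct a network $\mathcal N'$ with terminals $T$ whose value function agrees up to $W$ with $z\mapsto F(Nz)$. The time is polynomial in the input length, $\log N$, and $W$. The network has at most $r|V|$ nodes, $r|V|+(2r+1)|H|$ hard arcs, and $(2r+1)(W+1)|E|$ soft arcs. It satisfies $\lambda(\mathcal N')\le\lambda(\mathcal N)+2$.*

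*Proof* Put $R_v=\{0\}$ for $v\in T$, and otherwise put
$$R_v=\{(D(s,v)+i)\bmod N:\ s\in T,\ 0\le i\le W\}.$$
By Lemma 1(b), the restrictions $y_v\in R_v+N\mathbb Z$ do not change $F(Nz)$ when $F(Nz)\le W$, and they never decrease it. We impose them.

For integers $t$, define $\eta_v(t)\equiv\lfloor(y_v-t)/N\rfloor$. Write $R_v=\{\rho_1<\dots<\rho_k\}$. If $y_v=jN+\rho_i$, then the first $i$ entries of $(\eta_v(\rho_1),\dots,\eta_v(\rho_k))$ equal $j$ and the others equal $j-1$. This is a bijection between $R_v+N\mathbb Z$ and the integer solutions of

$$\eta_v(\rho_1)\ge\dots\ge\eta_v(\rho_k)\ge\eta_v(\rho_1)-1.\tag{7}$$

The nodes of $\mathcal N'$ carry the variables $\eta_v(\rho)$ with $\rho\in R_v$, and (7) supplies a cycle of hard arcs for each $v$. Terminal $s$ is the node carrying $\eta_s(0)=y_s/N$.

We have $\eta_v(t+1)=\eta_v(t)$ unless $t\equiv y_v\pmod N$. Therefore, if $\rho+jN$ with $\rho\in R_v$ is the least member of $R_v+N\mathbb Z$ that is at least $t$, then

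$$\eta_v(t)=\eta_v(\rho)-j.\tag{8}$$

For an arc $e$ of $\mathcal N$, consider the numbers
$$\delta_e(t)\equiv\eta_{b(e)}(t)-\eta_{a(e)}(t-\ell_e),\qquad t=0,\dots,N-1 .$$
They are all nonnegative when $\Delta_e(y)\ge0$, and all nonpositive when $\Delta_e(y)\le0$. They sum to $\Delta_e(y)$, because $\sum_{t=0}^{N-1}\lfloor(q-t)/N\rfloor=q-N+1$ for every integer $q$. Consequently,

$$\Delta_e(y)^+=\sum_{t=0}^{N-1}\delta_e(t)^+ .\tag{9}$$

By (8), each $\delta_e(t)$ is the excess of an arc between two nodes of $\mathcal N'$. This arc changes from $t$ to $t+1$ only if $t\in R_{b(e)}+N\mathbb Z$ or $t-\ell_e\in R_{a(e)}+N\mathbb Z$. The values of $t$ thus fall into at most $2r+1$ runs, which are found by sorting residues.

For hard $e$, include one hard arc for each run. For soft $e$, include $\min\{q,W+1\}$ soft copies for each run of length $q$. By (9), the resulting cost agrees with $f$ up to $W$, and the hard arcs are strongly connected. Finally, each new length differs from $\ell_e/N$ by less than 2, and $y_v/N-2<\eta_v(\rho)\le y_v/N$. These inequalities give the bound on $\lambda$. $\square$

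**Example 1** Let a soft arc of length 7 run from terminal 1 to terminal 2, and take $N=10$ and $W=4$. With $d=z_2-z_1$, equation (9) reads $(10d-7)^+=3d^++7(d-1)^+$. The construction keeps three arcs of length 0 and five of the seven arcs of length 1.

To reduce the size of a network, we express its optimal values through determinants. The underlying relation between orders of determinants and assignment problems is classical; see [14]. Let $\mathbb F$ be a prime field. For a Laurent series over $\mathbb F$ in an indeterminate $\tau$, let $\operatorname{ord}$ denote the least exponent present, with $\operatorname{ord}0=\infty$.

Keep $(V,H)$ fixed. For any finite family $A$ of arcs on $V$, let $\operatorname{opt}(A)$ be the minimum cost of the network $(V,H,A)$, and let $\ell(A)\equiv\sum_{e\in A}\ell_e$. Given scalars $\xi_{eg}\in\mathbb F$ indexed by pairs of arcs, define
$$X_{eg}\equiv\xi_{eg}\,\tau^{h(b(e),a(g))},\qquad B_A\equiv\operatorname{diag}(\tau^{-\ell_e})_{e\in A}+X_{AA}.$$
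For a vector $y$ satisfying the hard arcs, put $s_e\equiv(-\Delta_e(y))^+$ and $X^y_{eg}\equiv\tau^{y_{b(e)}-y_{a(g)}}X_{eg}$. By the definition of $h$, each $X^y_{eg}$ is a polynomial in $\tau$. So is each entry of

$$U\equiv\operatorname{diag}(\tau^{y_{b(e)}+s_e})\,B_A\,\operatorname{diag}(\tau^{-y_{a(e)}})=\operatorname{diag}(\tau^{\Delta_e(y)^+})+\operatorname{diag}(\tau^{s_e})X^y_{AA}.\tag{10}$$

**Lemma 3** *(a) For every $\xi$, we have $\operatorname{ord}\det B_A\ge-\ell(A)-\operatorname{opt}(A)$. The coefficient of $\tau^{-\ell(A)-\operatorname{opt}(A)}$ in $\det B_A$ is a nonzero polynomial in $\xi$ of degree at most $|A|$.*

*(b) Call $\xi$ regular for $A$ if this coefficient does not vanish at $\xi$. If $\xi$ is regular for $A$ and $y$ attains $\operatorname{opt}(A)$, then $U^{-1}$ has entries in $\mathbb F[[\tau]]$, and*
$$\operatorname{ord}\,(B_A^{-1})_{eg}\ge y_{b(g)}-y_{a(e)}\qquad\forall e,g\in A.$$

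*Proof* The expansion of $\det B_A$ has one term for each $J\subseteq A$ and each permutation $\pi$ of $J$, namely
$$\pm\,\tau^{-\ell(A)+\kappa(J,\pi)}\prod_{e\in J}\xi_{e\pi(e)},\qquad \kappa(J,\pi)\equiv\sum_{e\in J}\bigl(\ell_e+h(b(e),a(\pi(e)))\bigr).$$
Different pairs $(J,\pi)$ give different monomials in $\xi$. If $y$ attains $\operatorname{opt}(A)$, then $h(u,v)\ge y_v-y_u$ gives
$$\kappa(J,\pi)\ge-\sum_{e\in J}\Delta_e(y)\ge-\operatorname{opt}(A).$$

It remains for (a) to find a pair attaining equality. By linear programming duality and total unimodularity, there is a nonnegative integer circulation on $H\cup A$ of total length $-\operatorname{opt}(A)$ that uses each arc of $A$ at most once. Decompose it into cycles. Let $J$ consist of the arcs of $A$ that are used, and let $\pi(e)$ be the next arc of $A$ on the cycle through $e$. Cycles of hard arcs have nonnegative length, and the hard path between $e$ and $\pi(e)$ has length at least $h(b(e),a(\pi(e)))$. Hence $\kappa(J,\pi)\le-\operatorname{opt}(A)$.

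For (b), equation (10) gives $\det U=\tau^{\ell(A)+\operatorname{opt}(A)}\det B_A$, which has a nonzero constant term. Thus $U$ is invertible over $\mathbb F[[\tau]]$. The stated bound follows from

$$B_A^{-1}=\operatorname{diag}(\tau^{-y_{a(e)}})\,U^{-1}\operatorname{diag}(\tau^{y_{b(e)}+s_e}).\tag{11}$$

This completes the proof. $\square$

**Example 2** Let the hard arcs impose $|y_2-y_1|\le5$. Let $A$ consist of an arc $e$ from 1 to 2 of length 1 and an arc $g$ from 2 to 1 of length $-3$. Then $\operatorname{opt}(A)=2$, $\ell(A)=-2$, and
$$B_A=\begin{bmatrix}\tau^{-1}+\xi_{ee}\tau^5&\xi_{eg}\\ \xi_{ge}&\tau^3+\xi_{gg}\tau^5\end{bmatrix},\qquad\det B_A=-\xi_{eg}\xi_{ge}+\tau^2+\cdots .$$
The order is $-\ell(A)-\operatorname{opt}(A)=0$ exactly when $\xi_{eg}\xi_{ge}\ne0$.

The exponents in $B_E$ may be exponentially large, so we cannot afford to invert this matrix explicitly. The following lemma extracts the part that we need.

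**Lemma 4** *Let $\xi$ be regular for $E$, let $J$ be a further family of arcs, and put*
$$\Gamma\equiv X_{JJ}-X_{JE}B_E^{-1}X_{EJ}.$$
*For all $i,j\in J$, the series $\hat\Gamma_{ij}\equiv\tau^{-D(b(i),a(j))}\Gamma_{ij}$ lies in $\mathbb F[[\tau]]$. It does not depend on the lengths of the arcs in $J$. It can be computed modulo $\tau^{2W}$ in time polynomial in the input length, $W$, and $\log|\mathbb F|$.*

*Proof* Compute a minimizer $y$ of $f$ with $y_{a(j)}-y_{b(i)}=D(b(i),a(j))$, and form $U$ from $y$ and $A=E$. By (11),
$$\hat\Gamma_{ij}=X^y_{ij}-X^y_{iE}\,U^{-1}\operatorname{diag}(\tau^{s_e})\,X^y_{Ej}.$$
Every factor has entries in $\mathbb F[[\tau]]$, and no length of an arc in $J$ occurs. The entries of $X^y$ and $U$ have at most two terms each, and we discard the terms with exponent at least $2W$. The first $2W$ coefficient matrices of $U^{-1}$ are then found successively from the inverse of the constant term of $U$. $\square$

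We can now bound the size needed to represent a value function in terms of $|T|$ and $W$ alone.

**Theorem 1** *Let $\mathcal N$ have $\min f\le W$, put $K\equiv2W^2(r^2+1)$, and let $\gamma\in(0,1)$. There is a randomized algorithm, polynomial in the input length, $W$, and $1/\gamma$, that either reports failure or returns a network $\mathcal N'$ with terminals $T$ having:*

- *at most $K$ soft arcs and at most $|T|+2K$ nodes;*
- *one hard arc for each ordered pair of nodes;*
- *minimum cost at most $W$, and $\lambda(\mathcal N')\le\lambda(\mathcal N)$.*

*With probability at least $1-\gamma$, it returns a network whose value function agrees with $F$ up to $W$.*

*Proof* Call $g\in E$ *critical for $z$* if $F(z)\le W$ and $\Delta_g(y)>0$ for every $y$ that is optimal for $z$. Each such arc contributes at least 1 to the cost, so at most $W$ arcs are critical for any one $z$. If an arc is critical for no $z$, then making it hard preserves the value function up to $W$. We show how to find such an arc whenever $|E|>K$.

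*Step 1: Fixing the terminals by arcs.* Arrange the terminals in a directed cycle, and let $Q$ consist of $W+1$ copies of each arc of this cycle, so that $|Q|=r$. Given $z$, assign length $z_t-z_s$ to each arc of $Q$ from $s$ to $t$, and call the resulting family $Q(z)$.

A vector $y$ with a positive excess on $Q(z)$ pays at least $W+1$. Otherwise the excesses around the cycle are nonpositive and sum to zero, so $y_T-z$ is constant. Therefore, when $F(z)\le W$, we have $\operatorname{opt}(E\cup Q(z))=F(z)$, and the minimizers are exactly the translates of the vectors optimal for $z$. Let $g'$ be a new copy of $g$, for each $g\in E$. When $F(z)\le W$, it follows that

$$g\text{ is critical for }z\iff\operatorname{opt}(E\cup Q(z)\cup\{g'\})>\operatorname{opt}(E\cup Q(z)).\tag{12}$$

*Step 2: The random choice.* Let $J=Q\cup\{g':g\in E\}$. Choose all $\xi_{ij}$, for $i,j\in E\cup J$, independently and uniformly from $\mathbb F$. For the analysis only, fix in advance a vector $z^e$ for which $e$ is critical, for every arc $e$ that has one. Call $\xi$ *good* if it is regular for $E$ and for all the families $E\cup Q(z^e)$ and $E\cup Q(z^e)\cup\{e'\}$.

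A nonzero polynomial of degree $d$ vanishes at a uniformly random point with probability at most $d/|\mathbb F|$ [16]. By Lemma 3(a), the probability that $\xi$ is not good is at most

$$(2|E|+1)(|E|+r+1)/|\mathbb F|.\tag{13}$$

*Step 3: A short vector for each soft arc.* For all nodes $u,v$ and all $g\in E$, we have

$$D(u,v)\le D(u,a(g))+\ell_g+W+D(b(g),v).\tag{14}$$

To see this, take a minimizer $y$ attaining $D(u,v)$, split $y_v-y_u$ at $a(g)$ and $b(g)$, and use $\Delta_g(y)\le\min f\le W$.

With $\Gamma$ as in Lemma 4, define for $g\in E$ and $i,j\in Q$
$$\omega_g^0\equiv\tau^{W+\ell_g}\,\Gamma_{g'g'},\qquad\omega_g^{ij}\equiv\tau^{W+\ell_g-D(b(j),a(i))}\,\Gamma_{g'i}\Gamma_{jg'} .$$
The series $\omega^{ij}_g$ equals $\hat\Gamma_{g'i}\hat\Gamma_{jg'}$ multiplied by $\tau$ to the power
$$D(b(j),a(g))+\ell_g+W+D(b(g),a(i))-D(b(j),a(i)),$$
which is nonnegative by (14). Likewise, $\omega_g^0$ is $\hat\Gamma_{g'g'}$ multiplied by a nonnegative power of $\tau$, by (14) with $u=v=a(g)$. Thus these $r^2+1$ series lie in $\mathbb F[[\tau]]$, and Lemma 4 computes them modulo $\tau^{2W}$. Collect the resulting coefficients in a vector
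$$\omega_g\in\mathbb F^{2W(r^2+1)} .$$
This vector does not depend on $z$.

*Step 4: A linear test for critical arcs.* Suppose that $\xi$ is good and that $e$ is critical for $z=z^e$. Write $A=E\cup Q(z)$, and let $M$ be the $Q\times Q$ block of $B_A^{-1}$. By the Schur complement formula, $M$ is the inverse of $\operatorname{diag}(\tau^{-\ell_i})_{i\in Q}+\Gamma_{QQ}$. A second use of that formula gives, for each $g\in E$,

$$\sigma_g\equiv\tau^{\ell_g}\frac{\det B_{A\cup\{g'\}}}{\det B_A}=1+\tau^{\ell_g}\Gamma_{g'g'}-\tau^{\ell_g}\sum_{i,j\in Q}\Gamma_{g'i}M_{ij}\Gamma_{jg'} .\tag{15}$$

Lemma 3(a) and the goodness of $\xi$ give
$$\operatorname{ord}\sigma_g\ge\operatorname{opt}(A)-\operatorname{opt}(A\cup\{g'\}),$$
with equality for $g=e$. By (12), we have $\operatorname{ord}\sigma_e<0$, and every $g$ with $\operatorname{ord}\sigma_g<0$ is critical for $z$.

Let $y$ be optimal for $z$. Lemma 3(b) and Lemma 1(a) give
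$$\operatorname{ord}M_{ij}\ge y_{b(j)}-y_{a(i)}\ge-D(b(j),a(i))-W.$$
Hence $\mu_{ij}\equiv\tau^{W+D(b(j),a(i))}M_{ij}$ lies in $\mathbb F[[\tau]]$. Multiplying (15) by $\tau^{2W}$, we obtain
$$\tau^{2W}\sigma_g=\tau^{2W}+\tau^W\omega_g^0-\sum_{i,j\in Q}\mu_{ij}\,\omega_g^{ij}.$$
Modulo $\tau^{2W}$, the right side is $L(\omega_g)$ for an $\mathbb F$-linear map $L$ that does not depend on $g$. Therefore

$$L(\omega_e)\neq0,\quad\text{and every }g\text{ with }L(\omega_g)\ne0\text{ is critical for }z^e.\tag{16}$$

*Step 5: Selecting an arc.* For $k=1,\dots,W$ in turn, choose a set $Z_k$ among the soft arcs not yet chosen, so that its vectors $\omega_g$ form a basis for the span of the vectors of all those arcs. At most $K$ arcs are chosen in total, so some arc $e$ remains. Its vector lies in the span of the vectors of each $Z_k$.

Suppose that $\xi$ is good and that $e$ is critical for some $z$. By (16), each $Z_k$ contains an arc critical for $z^e$. Together with $e$, this gives $W+1$ arcs critical for $z^e$, which is impossible. Thus $e$ can be made hard whenever $\xi$ is good.

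*Step 6: Iteration and removal of nodes.* Repeat this procedure, recomputing $h$ and $D$ and choosing a fresh $\xi$, until at most $K$ soft arcs remain. Report failure if $\xi$ is not regular for $E$, which is detected from the constant term of $U$, or if $\min f$ comes to exceed $W$. There are at most $|E|$ rounds. By (13), a field of size polynomial in $|E|$, $r$, and $1/\gamma$ makes every choice good with probability at least $1-\gamma$.

Finally, let $V'$ consist of the terminals and the ends of the remaining soft arcs. Keep only these nodes, and join each ordered pair $(u,v)$ by a hard arc of length $h(u,v)$. A vector satisfying these arcs extends to $V$ by $y_v=\min_{u\in V'}(y_u+h(u,v))$, so the value function is unchanged. None of these operations increases $\lambda$. $\square$

## 3 Convex Hull Approximation

We first alternate Theorem 1 with Lemma 2 to solve (4) exactly when its optimum is a small integer. For a soft arc $e$, put $C_e\equiv\min\{C_{a(e)},C_{b(e)}\}$. We say that (4) has *integral costs* if $\ell_e/C_e$ and $w_eC_e$ are integers for all $e\in E$.

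**Theorem 2** *Given an instance of (4) with integral costs and an integer $W\ge1$, a randomized algorithm returns either nothing or a feasible solution, in time polynomial in the input length and $W$. If the optimal value is at most $W$, it returns an optimal solution with probability at least $1/2$. No bound on $\nu$ is needed.*

*Proof* Let $d_1<\dots<d_q$ be the distinct moduli. Put
$$T_k\equiv\{v:C_v\ge d_k\},\qquad E_k\equiv\{e\in E:C_e=d_k\},\qquad N_k\equiv d_{k+1}/d_k .$$
Both ends of an arc in $E_k$ lie in $T_k$. When $y_{T_k}=d_kz$, the cost of $E_k$ is
$$\psi_k(z)\equiv\sum_{e\in E_k}w_ed_k\,\bigl(z_{b(e)}-z_{a(e)}-\ell_e/d_k\bigr)^+ .$$
For $z\in\mathbb Z^{T_k}$, let $\Phi_k(z)$ be the least cost of $E_1\cup\dots\cup E_{k-1}$ over all $y$ that satisfy the hard arcs, have $y_{T_k}=d_kz$, and have $y_v\in C_v\mathbb Z$ for $v\notin T_k$. Then

$$\Phi_{k+1}(z')=\min\{\Phi_k(z)+\psi_k(z):\ z\in\mathbb Z^{T_k},\ z_{T_{k+1}}=N_kz'\}.\tag{17}$$

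The minimum of $\Phi_k+\psi_k$ is at most the optimal value of (4), with equality for $k=q$.

We construct networks $\mathcal N_k$ with terminals $T_k$ whose value functions agree with $\Phi_k$ up to $W$. The network $\mathcal N_1$ has the hard arcs of (4), with lengths $\lfloor\ell_e/d_1\rfloor$, and no soft arcs. Given $\mathcal N_k$, proceed as follows.

1. For each $e\in E_k$, add $\min\{w_ed_k,W+1\}$ soft copies of $e$ with length $\ell_e/d_k$. The value function of the resulting network $\mathcal N_k^+$ agrees with $\Phi_k+\psi_k$ up to $W$. Stop without an answer if its minimum exceeds $W$.
2. If $k<q$, reduce the terminal set to $T_{k+1}$ and apply Theorem 1 with $\gamma=1/(2q)$. Stop without an answer if it reports failure.
3. If $k<q$, apply Lemma 2 with $N=N_k$ to obtain $\mathcal N_{k+1}$.

Suppose that the optimal value is at most $W$. With probability at least $1/2$, all applications of Theorem 1 succeed. In that event the procedure does not stop early, and (17) shows by induction that every $\mathcal N_k$ has the required property.

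To recover a solution, minimize over $\mathcal N_q^+$ and let $z^q$ be the values on $T_q$. For $k=q-1,\dots,1$, minimize over $\mathcal N_k^+$ with the nodes of $T_{k+1}$ fixed at $N_kz^{k+1}$, and let $z^k$ be the values on $T_k$. Each step is a totally unimodular linear program. In the successful event all these minima are at most $W$, so $z^k$ attains (17), and $y=d_1z^1$ is optimal. In every case we return $y$ only after checking its feasibility.

After Step 2, the numbers of nodes and arcs are bounded by a polynomial in $W$ and the number of nodes of (4), independently of $k$. By Lemma 2, the same holds for $\mathcal N_{k+1}$. Also,
$$\lambda(\mathcal N_{k+1})\le\max\{\lambda(\mathcal N_k),\ \max_{e\in E}|\ell_e|\}+2,$$
so all lengths have polynomial encoding size. The running time is therefore polynomial. $\square$

For general weights, rounding as in knapsack approximation schemes is not enough, because an arc of tiny weight can have an exponentially large excess. We first move each soft arc to a modulus suited to its weight.

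**Theorem 3** *Given a feasible instance of (4) with optimal value $Z^*$, and given $\varepsilon\in(0,1]$, a randomized algorithm finds a feasible solution of cost at most $(1+\varepsilon)Z^*$ in time polynomial in the input length, $\nu$, and $1/\varepsilon$.*

*Proof* First make all soft arcs hard and apply Theorem 2. This settles the case $Z^*=0$. Otherwise, since excesses are integers,
$$w_{\min}\equiv\min_{e\in E}w_e\ \le\ Z^*\ \le\ \sum_{e\in E}w_e\bigl(h(a(e),b(e))-\ell_e\bigr)^+ .$$
Among polynomially many numbers $Z=2^iw_{\min}$, one therefore satisfies $Z^*\le Z\le2Z^*$. We perform the following construction for each of them and keep the cheapest solution found. It suffices to analyze a correct value of $Z$. Put
$$\delta\equiv\frac{\varepsilon Z}{8|E|},\qquad\theta\equiv\frac{\varepsilon\delta}{4\nu}.$$

Extend the chain by doubling until its last member exceeds $\delta/w_{\min}$. For $e\in E$, let $d_e$ be the largest member with $w_ed_e\le\delta$, or let $d_e=1$ if there is none. In either case,

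$$w_ed_e>\delta/\nu\qquad\text{and}\qquad w_e(d_e-1)\le\delta.\tag{18}$$

For each $e$, introduce two nodes $a'$ and $b'$ of modulus $d_e$, with hard arcs expressing
$$0\le y_{b'}-y_{b(e)}\le d_e-1,\qquad0\le y_{a(e)}+\ell_e-y_{a'}\le d_e-1 .$$
Every feasible $y$ extends uniquely to these nodes, and
$$\Delta_e(y)\le y_{b'}-y_{a'}\le\Delta_e(y)+2(d_e-1).$$
Replace $e$ by a soft arc from $a'$ to $b'$ of length 0 and weight $w'_e\equiv\lceil w_ed_e/\theta\rceil/d_e$. The new instance has integral costs.

The first inequality of (18) gives $w_e\le\theta w'_e\le(1+\varepsilon/4)w_e$. With the second, it shows that the old and new costs satisfy

$$\operatorname{cost}(y)\le\theta\operatorname{cost}'(y)\le(1+\varepsilon/4)\bigl(\operatorname{cost}(y)+2|E|\delta\bigr).\tag{19}$$

We have $2|E|\delta\le\varepsilon Z^*/2$ and $(1+\varepsilon/4)(1+\varepsilon/2)\le1+\varepsilon$. The new optimal value is thus at most
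$$(1+\varepsilon)Z^*/\theta\ \le\ 2Z/\theta\ =\ 64\nu|E|/\varepsilon^2 .$$
Apply Theorem 2 with $W=\lceil64\nu|E|/\varepsilon^2\rceil$. By (19), an optimal solution of the new instance has original cost at most $(1+\varepsilon)Z^*$. $\square$

Returning to the set $S$, we obtain the main result.

**Theorem 4** *Let the set $S$ of (1) be nonempty, and let $\varepsilon\in(0,1]$. There are randomized algorithms for the following tasks.*

*(a) Given a rational $c$, find $x\in S$ satisfying (2).*

*(b) Given a rational $\hat x$, either find an inequality valid for $S$ and violated by $\hat x$, or conclude that (3) holds.*

*(c) Given an integral $c$, find $x\in S$ with $c^Tx=IP(c)$.*

*Tasks (a) and (b) take time polynomial in the input length, $n$, and $1/\varepsilon$. When $n$ is a power of two, as may be arranged for every system of lexicographic orderings, they take time polynomial in the input length and $1/\varepsilon$. Task (c) takes time polynomial in the input length and $\sum_{i,j}|c^i_j|u^i_j$.*

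*Proof* Let $H$ be the set of hard arcs in (5).

(a) Solve the linear program $LP(c)$ in the variables of (5), with $y_0=0$. An optimal dual solution provides $w_e\ge0$ such that, identically,
$$LP(c)-c^Tx=\sum_{e\in H}w_e\,(-\Delta_e(y)).$$
At feasible points, $-\Delta_e(y)$ is nonnegative, and it is the excess of the reverse of $e$ with length $-\ell_e$. Take the reversed arcs with $w_e>0$ as soft arcs. This gives an instance of (4) with optimal value $LP(c)-IP(c)$. Theorem 3 returns a point with
$$LP(c)-c^Tx\le(1+\varepsilon)\bigl(LP(c)-IP(c)\bigr),$$
which is (2).

(b) We combine (a) with the ellipsoid method, in the manner of [2]. Let $\Omega$ be the finite set of points $(1-\varepsilon)x+\varepsilon\bar x$, where $x\in S$ and $\bar x$ is a vertex of $\bar S$. Each has polynomial encoding size. Given $c$, take $x$ from (a) and a vertex $\bar x$ attaining $LP(c)$, and call the resulting point $v(c)\in\Omega$. By (2),

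$$c^Tv(c)\ge IP(c)+\varepsilon^2\bigl(LP(c)-IP(c)\bigr)\ge IP(c).\tag{20}$$

Consider the polyhedron
$$\Pi\equiv\{c:\ c^T(\hat x-v)\ge1\ \ \forall v\in\Omega\}.$$
Given a separation oracle and a bound on the encoding size of the defining inequalities, the ellipsoid method finds a point of a polyhedron, or concludes that it is empty, in oracle-polynomial time [6, Theorem 6.4.1]. Run it on $\Pi$.

Whenever the method queries or outputs a vector $c$, compute $v(c)$. If $c^T(\hat x-v(c))\ge1$, stop and return the inequality $c^Tx\le c^Tv(c)$. It is violated by $\hat x$, and it is valid by (20). Otherwise, give the method the violated constraint belonging to $v(c)$. If we never stop in this way, the method concludes that $\Pi$ is empty. No hyperplane then strictly separates $\hat x$ from $\Omega$, so $\hat x\in\operatorname{conv}(\Omega)$, which is (3).

There are polynomially many calls to (a). By repeating each call, we can make all of them correct with probability exponentially close to 1.

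(c) Maximizing $c^Tx$ is equivalent to minimizing
$$\sum_{c^i_j<0}|c^i_j|\,x^i_j+\sum_{c^i_j>0}c^i_j\,(u^i_j-x^i_j).$$
Since $x^i_j=(y_{ij}-y_{i,j-1})/n^{p-j}$, each term is the cost of a soft arc between these two nodes. The arc has weight $|c^i_j|/n^{p-j}$ and length $0$ or $-n^{p-j}u^i_j$. These costs are integral, so Theorem 2 applies with $W=1+\sum_{i,j}|c^i_j|u^i_j$. $\square$

We close this section by showing that the approximation in Theorem 4 is needed, even for a very simple pattern of comparisons.

**Theorem 5** *It is NP-hard to optimize a linear function over the binary vectors $x^1,\dots,x^m\in\{0,1\}^p$ that satisfy $x^k\preceq x^1$ for $k=2,\dots,m$.*

*Proof* Consider positive weights $w_1,\dots,w_p$ and an index $i<p$ such that $w_i=w_{i+1}$, and $w_t\ge\sum_{j>t}w_j$ for all $t\ne i$. For binary $\alpha$, we claim that the minimum of $\sum_tw_t(1-x_t)$ over binary $x\preceq\alpha$ is

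$$\sum_tw_t(1-\alpha_t)\ -\ \alpha_i(1-\alpha_{i+1})\sum_{j>i+1}w_j(1-\alpha_j).\tag{21}$$

An optimal $x$ is either $\alpha$, or is obtained from $\alpha$ by changing an entry $\alpha_t=1$ to 0 and all later entries to 1. The change saves $\sum_{j>t}w_j(1-\alpha_j)-w_t$. This can be positive only when $t=i$ and $\alpha_{i+1}=0$, and it then equals the last sum in (21). The claim follows.

Given a graph on $\{1,\dots,q\}$, put $p=3q$, $m=2q+1$, and $\rho_t=4^{p-t+1}$. For now, restrict $x^1$ to the form
$$\alpha=(1,s_1,0,\ 1,s_2,0,\ \dots,\ 1,s_q,0).$$
Assign two of the remaining vectors to each vertex $v$, with costs of the above type. Their weights equal $\rho$, with the following exceptions.

- The first has $i=3v-2$ and $w_i=\rho_{i+1}$.
- The second has $i=3v-1$ and $w_i=\rho_{i+1}$, and also $w_{3v'-1}=\rho_{3v'-1}+1$ for each neighbor $v'>v$.

Both satisfy the conditions for (21), because $\sum_{j>t}2\rho_j\le\rho_t$. With $P_v\equiv\sum_{j>3v}\rho_j(1-\alpha_j)$, the two subtracted terms add to
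$$(1-s_v)(\rho_{3v}+P_v)+s_v\Bigl(P_v+\sum_{\text{neighbors }v'>v}(1-s_{v'})\Bigr).$$
The products $s_vP_v$ cancel. The least total cost of $x^2,\dots,x^m$ is therefore an affine function of $s$ plus $\sum_{\text{edges }vv'}s_vs_{v'}$.

Choose linear costs on $x^1$ so that the total becomes, up to a known constant,
$$\sum_{\text{edges }vv'}s_vs_{v'}-\sum_vs_v .$$
The minimum of this expression is the negative of the stability number of the graph. Finally, enforce the fixed entries of $\alpha$ by penalties exceeding the sum of the absolute values of all other coefficients. All numbers have $O(q)$ bits. $\square$

**Remark 1** In these instances $c$ is integral and the integrality gap is at most exponential in the input length. A running time polynomial in $\log(1/\varepsilon)$ in Theorem 4(a) would thus solve them exactly, and would imply that $\mathrm{RP}=\mathrm{NP}$. The same consequence would follow if Theorem 4 also permitted constraints $y_i+y_k\le1$, since these express the unweighted stable set problem with $p=1$.

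## 4 Conclusions and Extensions to Periodic Costs

The works [1, 7] determine the convex hull of the base-$n$ expansion of one bounded integer variable. This paper treats any number of variables under difference constraints. Exact optimization becomes NP-hard. Nevertheless, for polynomially bounded $n$, or for $n$ a power of two, optimization and separation can be carried out to accuracy $\varepsilon$ in randomized time polynomial in the input length and $1/\varepsilon$.

The method also handles costs that are not linear in the digits. Call a *periodic charge* a term that equals $w>0$ when $\alpha\le(y_i\bmod C)<\beta$ and equals 0 otherwise, where $0\le\alpha<\beta\le C$ are integers. Every nonnegative function of a single base-$n$ digit is a sum of at most $n$ such charges. They also describe start-time costs that repeat hourly, daily, and weekly in project scheduling with time lags. The minimum cut approach to that problem [12] takes time polynomial in the planning horizon. The following bound is polynomial in its logarithm.

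**Corollary 1** *Consider a feasible system of difference constraints on bounded integer variables. Let the cost be a sum of periodic charges whose periods form a divisibility chain. For $\varepsilon\in(0,1]$, a randomized algorithm finds a solution within a factor $1+\varepsilon$ of the minimum, in time polynomial in the input length and $1/\varepsilon$. The ratios of the periods may be arbitrary.*

*Proof* Express the bounds as differences with a node $y_0$ whose modulus is the largest period. For each charge, introduce nodes $y'$ and $y''$ of modulus $C$ with
$$0\le y_i-\alpha-y'\le C-1,\qquad0\le y_i-\beta-y''\le C-1 .$$
Then
$$(y'-y'')/C=\lfloor(y_i-\alpha)/C\rfloor-\lfloor(y_i-\beta)/C\rfloor,$$
which equals 1 when the charge applies and 0 otherwise. The charge is thus a soft arc of length 0 and weight $w/C$.

Treat $Z^*=0$, and guess $Z\in[Z^*,2Z^*]$, as in Theorem 3. If there are $k$ charges, put $\theta=\varepsilon Z/(2k)$ and replace each $w$ by $\lceil w/\theta\rceil$. The new costs are integral, and
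$$\operatorname{cost}(y)\le\theta\operatorname{cost}'(y)\le\operatorname{cost}(y)+\varepsilon Z^*.$$
Theorem 2 with $W=\lceil2k/\varepsilon\rceil+k$ completes the proof. $\square$

The polynomials in our running times have high degree, and we have not tried to reduce them. We leave open whether Theorem 1 can be made deterministic, and whether the dependence on $\nu$ in Theorem 3 can be made logarithmic.
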